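\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Ot}{\widetilde{O}}

\title{\bf The $m$th Gini index estimators: Their expectations determine the population up to scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $m$th Gini indices, even taken over all orders $m$, do not determine a distribution up to scale. We prove that the expectations of their usual estimators do. Two non-negative populations with finite positive means agree up to scale if these expectations differ by $o(1/n)$, where $n$ is the sample size, for each $m$ in a set $M$ with $\sum_{m\in M}1/m=\infty$. The condition on $M$ is necessary, and $O(1/n)$ is not enough. The same method shows that a non-degenerate population in this class is gamma if and only if the bias is $o(1/n^2)$ for each $m\in M$, and here $O(1/n^2)$ is not enough. Under finite second and fourth moments, respectively, it suffices to have equal expectations, or zero bias, at the single sample size $n=3^m$ for every large $m$.
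\end{abstract}

\section{Introduction}\label{sec:01}

Very different income distributions can have the same Gini coefficient. To separate them, \cite{Gavilan2024} introduced the $m$th Gini index, which is the expected range of $m$ observations divided by their expected total. The separation is only partial. Expected maxima determine a distribution \citep[see][]{Huang1989}, but expected ranges do not \citep{Papadatos2017}, so the indices of all orders together may fail to tell a rich minority from a poor one. A second difficulty is that estimators of Gini-type indices are biased \citep{Deltas2003}. Gamma populations are an exception, as shown by \cite{Baydil2025} for $m=2$ and by \cite{Vila2025a} for every $m$. Two questions remain: what must be added to the indices to determine the population, and how small can the bias be outside the gamma family?

In this paper, we answer both questions by showing that the information missing from the indices is carried by the bias of their estimators. Our main result, Theorem \ref{thm:ident}, states that the expectations of the estimators, known up to $o(1/n)$, determine every non-negative population with finite positive mean up to scale. A set $M$ of orders suffices for this exactly when $\sum_{m\in M}1/m=\infty$. No density or higher moment is assumed. Theorem \ref{thm:gamma} states that, for a non-degenerate population in this class that is not gamma, the absolute bias is at least of order $1/n^2$ for all $m$ outside a set with $\sum 1/m<\infty$. The exponent $2$ is best possible. Under finite second and fourth moments, respectively, the two theorems have versions that use one sample size per order. Both rest on a uniqueness result, Lemma \ref{lem:key}, for a differential equation governing the part of the Lorenz curve that the indices miss.

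Earlier work computes the bias from the population, whereas we solve the inverse problem. \cite{Shih2025} and \cite{Vila2026} derive unbiasedness under gamma laws from the independence property of \cite{Lukacs1955}, and \cite{Vila2026b} treat gamma mixtures. Our starting point is the Laplace transform formula of \cite{Vila2025a}, in the exponentially tilted form of \cite{delaPena2025} and \cite{Vila2025b}. The last paper asks how far unbiasedness extends beyond the gamma family, and characterizes that family by requiring every tilted law to be a rescaling of the original one. The closest characterizations through the range \citep{Hwang2000,Lin2025} use one sample size, but assume a density and full independence between the sample mean and a normalized statistic. The use of M\"untz's theorem for moments of order statistics is classical \citep{Huang1989}.

Section \ref{sec:02} describes what the indices determine. Section \ref{sec:03} expands the expectation of the estimator. Sections \ref{sec:04} and \ref{sec:05} prove the two theorems and discuss their sharpness. Section \ref{sec:06} gives exact examples, and Section \ref{sec:07} concludes.

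\section{The $m$th Gini indices and the quantile function}\label{sec:02}

By a \emph{population} we mean a random variable $X\geqslant0$ with $0<\E[X]<\infty$. Let $X_1,X_2,\ldots$ be independent copies of $X$. For $m\geqslant2$, write
\[
R_m=\max\{X_1,\ldots,X_m\}-\min\{X_1,\ldots,X_m\},\qquad T_m=X_1+\cdots+X_m .
\]
The $m$th Gini index is $IG_m=IG_m(X)=\E[R_m]/(m\E[X])$. The index and its estimator are scale invariant, so \emph{all populations are normalized to have mean one}, except in the statements of Theorems \ref{thm:ident} and \ref{thm:gamma} and Corollary \ref{cor:lukacs}.

Let $F$ be the distribution function of $X$, let $Q$ be its quantile function, and let ${\rm d}Q$ be the Stieltjes measure of $Q$ on $(0,1)$. This measure is the image under $F$ of Lebesgue measure on $\{x:0<F(x)<1\}$. Integrals without limits are over $(0,1)$. Functions that agree almost everywhere are identified, and derivatives in the variable $u\in(0,1)$ are distributional. A star denotes reflection under $u\mapsto1-u$. A function or measure $\xi$ is \emph{symmetric} if $\xi^*=\xi$ and \emph{antisymmetric} if $\xi^*=-\xi$. Differentiation exchanges these two properties.

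The densities of the extreme uniform order statistics give
\begin{align}\label{eq:index}
IG_m=\int J_mQ\dd u,\qquad J_m(u)=u^{m-1}-(1-u)^{m-1}.
\end{align}
The gap between the diagonal and the Lorenz curve, and its symmetric part, are
\[
D(u)=\int_0^u(1-Q)\dd v=\int_u^1(Q-1)\dd v,\qquad A=\frac{D+D^*}{2}.
\]
Both are continuous and concave on $[0,1]$ and vanish at the endpoints. They are positive on $(0,1)$ unless $X$ is degenerate. Moreover,
\begin{align}\label{eq:A}
A'=\frac{Q^*-Q}{2},\qquad \rho:=-A''=\frac{{\rm d}Q+({\rm d}Q)^*}{2},\qquad A(1/2)=D(1/2)\leqslant\frac12,
\end{align}
where the inequality uses $X\geqslant0$. By Fubini's theorem, if $\int|g|(1+Q)\dd u<\infty$ and $\int g\dd u=0$, then
\begin{align}\label{eq:fubini}
\int\left(\int_u^1g\dd v\right){\rm d}Q(u)=\int gQ\dd u,
\end{align}
and the left side converges absolutely. In particular, $\int D\dd Q$ equals the variance $\sigma^2$ when the latter is finite.

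Call a real sequence $(a_m)_{m\geqslant2}$ \emph{negligible} if
\[
\sum_{m:\,a_m=0}\frac1m=\infty\qquad\text{or}\qquad\limsup_{m\to\infty}|a_m|^{1/m}<\frac12 .
\]

\begin{lemma}\label{lem:moments}
Let $\xi$ be a finite signed measure on $(0,1)$.
\begin{itemize}
\item[(a)] If $(\int J_m\dd\xi)_{m\geqslant2}$ is negligible, then $\xi$ is symmetric.
\item[(b)] If $(\int J_m'\dd\xi)_{m\geqslant2}$ is negligible, then $\xi$ is antisymmetric.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\omega=\xi-\xi^*$ in (a) and $\omega=\xi+\xi^*$ in (b), and let $w_k=\int u^k\dd\omega$. The given sequence is $w_{m-1}$ in (a) and $(m-1)w_{m-2}$ in (b). We must show that $\omega=0$.

Suppose that $w_k=0$ on a set of positive integers with divergent reciprocal sum, and let $k_0$ be its least element. The measure $u^{k_0}\omega$ annihilates $u^{k-k_0}$ for every $k$ in the set. By M\"untz's theorem these powers span a dense subspace of $C[0,1]$, so $\omega=0$.

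Otherwise $w_k=O(s^k)$ for some $s<1/2$. Then $\int(\zeta-u)^{-1}\dd\omega(u)=\sum_k w_k\zeta^{-k-1}$ extends holomorphically from $|\zeta|>1$ to $|\zeta|>s$. By the Stieltjes inversion formula, $\omega$ vanishes on $(s,1)$, which contains $[1/2,1)$. Since $\omega^*=\pm\omega$, again $\omega=0$.
\end{proof}

The next result is essentially known \citep[Section 4]{Papadatos2017}.

\begin{proposition}\label{prop:blind}
Two populations $X$ and $Y$ have the same indices of all orders if and only if $\Delta=Q_Y-Q_X$ is symmetric. In that case $\Delta$ is bounded and of bounded variation on $(0,1)$. If $Q_X$ is not constant on $(0,1/2)$, then a continuum of populations share all the indices of $X$.
\end{proposition}

\begin{proof}
The equivalence follows from \eqref{eq:index} and Lemma \ref{lem:moments}(a). The measure ${\rm d}\Delta$ is finite on $(0,1/2]$, because quantile functions are non-negative and monotone. If it is antisymmetric, it is therefore finite on $(0,1)$. Finally, let $a=2\int_0^{1/2}Q_X\dd u$. For $0\leqslant\theta\leqslant1$, the function
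\[
Q_X(u)+\theta\,[\,a-Q_X(\min\{u,1-u\})\,]
\]
is non-negative and non-decreasing, has integral one, and differs from $Q_X$ by a symmetric function. Distinct values of $\theta$ give distinct functions.
\end{proof}

\begin{remark}
The last assertion applies to every continuous distribution. For instance, $\theta=1$ shows that the exponential law has the same indices as $1-\log2+\max\{W,0\}$, where $W$ is standard logistic.
\end{remark}

\section{Expectation of the $m$th Gini index estimator}\label{sec:03}

For $n\geqslant m$, the estimator of \cite{Vila2025a} is
\[
\widehat{IG}_{m,n}=\binom{n-1}{m-1}^{-1}\frac{1}{T_n}\sum_{1\leqslant i_1<\cdots<i_m\leqslant n}\big[\max\{X_{i_1},\ldots,X_{i_m}\}-\min\{X_{i_1},\ldots,X_{i_m}\}\big],
\]
with the value $0$ when $T_n=0$. Write $e_{m,n}=e_{m,n}(X)=\E[\widehat{IG}_{m,n}]$ and $\Bias_{m,n}=e_{m,n}-IG_m$. The symbol $\Ot(\cdot)$ means $O(\cdot)$ with an implied constant at most $Cm^c$, where $C$ and $c$ depend only on the populations involved.

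For $z\geqslant0$, let $\Lap(z)=\E[e^{-zX}]$, and let $\E_z$ refer to sampling from the tilted law ${\rm d}F_z(x)=e^{-zx}\dd F(x)/\Lap(z)$. Set
\[
\mu(z)=\E_z[X],\qquad I_m(z)=\frac{\E_z[R_m]}{m\mu(z)}\in[0,1].
\]
The function $t(z)=-\log\Lap(z)$ has derivative $\mu(z)>0$. Let $z(t)$ be its inverse, and put $\varphi_m(t)=I_m(z(t))$ for $0\leqslant t<t(\infty)$ and $\varphi_m(t)=0$ for larger $t$. The identity $1/T_n=\int_0^\infty e^{-zT_n}\dd z$ and Tonelli's theorem give the tilting formula
\begin{align}\label{eq:tilt}
e_{m,n}=\frac nm\int_0^\infty\E_z[R_m]\,\Lap^n(z)\dd z=\int_0^\infty ne^{-nt}\varphi_m(t)\dd t .
\end{align}
We combine it with an elementary fact. If $g$ is bounded and measurable and $g(t)/t^j\to\gamma\in[-\infty,\infty]$ as $t\downarrow0$, then
\begin{align}\label{eq:abel}
n^j\int_0^\infty ne^{-nt}g(t)\dd t\longrightarrow j!\,\gamma\qquad(n\to\infty).
\end{align}
In particular, $e_{m,n}\to IG_m$ for every population.

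To handle heavy tails, let $Z_m=T_m-R_m$ and write
\begin{align}\label{eq:P}
I_m=1-\frac{P_m}{\mu},\qquad P_m(z)=\frac{\E_z[Z_m]}{m},\qquad P_m(0)>0.
\end{align}
We have $0\leqslant Z_m\leqslant2(T_m-X_i)$ for each $i\leqslant m$, and $\E_z[X^j]\leqslant\E[X^j]$. Hence
\[
\E_z[Z_mT_m^j]\leqslant m^j\sum_{i=1}^m\E_z[Z_mX_i^j]\leqslant2m^{j+2}\E[X^j],\qquad \E_z[T_m^j]\leqslant m^j\E[X^j].
\]
Differentiating $\E_z[\,\cdot\,]$ in $z$ gives $-\operatorname{Cov}_z(\,\cdot\,,T_m)$. So $mP_m^{(j)}$ is a fixed polynomial in the quantities $\E_z[Z_mT_m^i]$ and $\E_z[T_m^i]$, $i\leqslant j$, and
\begin{align}\label{eq:smooth}
\E[X^j]<\infty\quad\Longrightarrow\quad P_m\in C^j[0,1],\ \text{with norm }\Ot(1).
\end{align}

When $\E[X^3]<\infty$, put $\tau=\E[(X-1)^3]$ and $D_2(u)=\int_0^u[(Q-1)^2-\sigma^2]\dd v$. By \eqref{eq:fubini}, $D_2\dd Q$ is a finite signed measure of total mass $-\tau$.

\begin{proposition}\label{prop:one}
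Let $X$ be a population and $m\geqslant2$.
\begin{itemize}
\item[(a)] The limit $b_m=\lim_{n\to\infty}n\Bias_{m,n}$ exists. It is $-\infty$ if $\E[X^2]=\infty$, and otherwise
\begin{align}\label{eq:b}
b_m=\int J_m\,(\sigma^2Q\dd u-D\dd Q).
\end{align}
\item[(b)] If $b_m=0$, the limit $c_m=\lim_{n\to\infty}n^2\Bias_{m,n}$ exists. It is $+\infty$ if $\E[X^3]=\infty$, and otherwise
\begin{align}\label{eq:c}
c_m=-\int J_m'D^2\dd Q-\int J_m\,(D_2\dd Q+\tau Q\dd u).
\end{align}
\item[(c)] If $\E[X^2]<\infty$, then $\Bias_{m,n}=\Ot(1/n)$. If $\E[X^3]<\infty$, then $n\Bias_{m,n}=b_m+\Ot(1/n)$. If $\E[X^4]<\infty$ and $b_m=0$, then $n^2\Bias_{m,n}=c_m+\Ot(1/n)$.
\end{itemize}
\end{proposition}

\begin{proof}
The functions $-\mu'$ and $\mu''$ are the second and third central moments of $F_z$. By \eqref{eq:P} and \eqref{eq:smooth}, as $z\downarrow0$,
\[
I_m'=P_m\mu'/\mu^2+O(1),\qquad\text{and, if }\E[X^2]<\infty,\qquad I_m''=P_m\mu''/\mu^2+O(1).
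\]
Also $\varphi_m'=I_m'/\mu$ and $\varphi_m''=I_m''/\mu^2-I_m'\mu'/\mu^3$. The infinite limits now follow from \eqref{eq:tilt} and \eqref{eq:abel}. In the remaining cases the same formulas give $b_m=I_m'(0)$ and, when $b_m=0$, $c_m=I_m''(0)$. With $N(z)=\E_z[R_m]/m=I_m(z)\mu(z)$, this means
\[
b_m=N'(0)+\sigma^2IG_m,\qquad c_m=N''(0)-\tau IG_m .
\]
The range is the integral over $x>0$ of the indicator of $\{\min_{i\leqslant m}X_i\leqslant x<\max_{i\leqslant m}X_i\}$. Therefore
\[
N(z)=\int_0^\infty\psi_m(F_z(x))\dd x,\qquad\psi_m(u)=\frac{1-u^m-(1-u)^m}{m},\qquad\psi_m'=-J_m .
\]
Differentiating a tilted expectation $j$ times at $z=0$ inserts a fixed polynomial of degree $j$ in $T_m$. By Fubini's theorem, this operation commutes with the integral over $x$ when $\E[X^{j+1}]<\infty$. The first two derivatives of $F_z(x)$ at $z=0$ are $D(F(x))$ and $D_2(F(x))$. Thus
\[
N'(0)=-\int J_mD\dd Q,\qquad N''(0)=-\int(J_m'D^2+J_mD_2)\dd Q,
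\]
which proves \eqref{eq:b} and \eqref{eq:c}.

For (c), suppose that $\E[X^{j+1}]<\infty$. Then $\mu\in C^j[0,1]$, so $\varphi_m\in C^j[0,t(1)]$ with norm $\Ot(1)$. Since $0\leqslant\varphi_m\leqslant1$, it differs from its Taylor polynomial of degree $j-1$ by $\Ot(t^j)$ on all of $[0,\infty)$. Insert this in \eqref{eq:tilt} for $j=1,2,3$.
\end{proof}

Although $b_m=-\infty$ under infinite variance, the divergent terms cancel when two populations with the same indices are compared. Given a quantile function $Q$, with its associated $D$, and a function $\Delta$, define
\begin{align}\label{eq:eta}
H(u)=\int_u^1\Delta\dd v,\qquad\kappa=2\int Q\Delta\dd u,\qquad\eta=D\dd\Delta+H\dd Q-\kappa Q\dd u .
\end{align}

\begin{proposition}\label{prop:two}
Let $X$ and $Y$ have the same indices of all orders. Take $Q=(Q_X+Q_Y)/2$ and $\Delta=Q_Y-Q_X$ in \eqref{eq:eta}. Then $\eta$ is a finite signed measure and, for each $m$, as $n\to\infty$,
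\[
n\,[e_{m,n}(Y)-e_{m,n}(X)]=\beta_m+o(1),\qquad\beta_m=-\int J_m\dd\eta .
\]
If both variances are finite, the error is $\Ot(1/n)$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:blind}, $\Delta$ is bounded and of bounded variation. Also $\int\Delta\dd u=0$ and $H=D_Y-D_X$, so
\begin{align}\label{eq:diff}
D_Y\dd Q_Y-D_X\dd Q_X=D\dd\Delta+H\dd Q .
\end{align}
Each measure on the right is finite with total mass $\int Q\Delta\dd u$, the first by integration by parts and the second by \eqref{eq:fubini}. Hence $\eta$ is finite and \eqref{eq:diff} has total mass $\kappa$. Below, we replace the subscript $m$ on $P$, $I$ and $\varphi$ by the name of the population.

Let $\ell=\Lap_Y-\Lap_X$. For $k\geqslant1$ and $z\geqslant0$, the mean value theorem gives
\[
\big|Q_Y^ke^{-zQ_Y}-Q_X^ke^{-zQ_X}\big|\leqslant(k+1)\|\Delta\|_\infty(2Q)^{k-1}.
\]
By dominated convergence, $\ell\in C^2[0,1]$, and $\ell\in C^3[0,1]$ if the variances are finite. Moreover, $\ell(0)=\ell'(0)=0$ and $\ell''(0)=\kappa$. Consequently,
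\begin{align}\label{eq:mu}
\mu_Y(z)-\mu_X(z)=-\frac{\ell'(z)+\mu_X(z)\ell(z)}{\Lap_Y(z)}=-\kappa z+o(z).
\end{align}

For either population, $Z_m$ is the integral over $x>0$ of a non-negative variable whose tilted mean is $m[1-F_z(x)-\psi_m(F_z(x))]$. Since $\E[Z_mT_m]<\infty$, the Fubini argument of the previous proof gives
\[
P_X'(0)=-\int(1-J_m)D_X\dd Q_X,
\]
and likewise for $Y$. We also have $P_X(0)=P_Y(0)=1-IG_m$. It follows from \eqref{eq:smooth}, \eqref{eq:diff} and \eqref{eq:mu} that
\begin{align*}
I_Y(z)-I_X(z)&=\frac{P_X-P_Y}{\mu_Y}+\frac{P_X(\mu_Y-\mu_X)}{\mu_X\mu_Y}\\
&=z\left[\int(1-J_m)(D\dd\Delta+H\dd Q)-\kappa(1-IG_m)\right]+o(z)=\beta_mz+o(z).
\end{align*}

It remains to pass from $z$ to $t$. Both inverse functions satisfy $z(t)=t+o(t)$, and \eqref{eq:mu} implies $z_Y(t)-z_X(t)=O(t^2)$. Furthermore, $I_X'(z)=\Ot(1+\E_z[X^2])$. This is $o(1/z)$ by dominated convergence, because $zX^2e^{-zX}\leqslant X$. Hence $I_X(z_Y(t))-I_X(z_X(t))=o(t)$, and
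\[
\varphi_Y(t)-\varphi_X(t)=\beta_mt+o(t).
\]
Now \eqref{eq:tilt} and \eqref{eq:abel} give the first claim. If the variances are finite, then $\ell\in C^3[0,1]$, $\mu_X,\mu_Y\in C^1[0,1]$, $I_X'=\Ot(1)$, and \eqref{eq:smooth} holds with $j=2$. Each term $o(z)$ or $o(t)$ above is then $\Ot(z^2)$ or $\Ot(t^2)$, on a neighborhood of zero that does not depend on $m$. This gives the second claim.
\end{proof}

\section{Identification of the population}\label{sec:04}

We can now state the main result.

\begin{theorem}\label{thm:ident}
Let $X$ and $Y$ be non-negative random variables with finite positive means. Each of the following conditions implies that $X/\E[X]$ and $Y/\E[Y]$ have the same distribution.
\begin{itemize}
\item[(a)] For every $m$ in a set $M\subset\{2,3,\ldots\}$ with $\sum_{m\in M}1/m=\infty$,
\[
\liminf_{n\to\infty}\,n\,|e_{m,n}(X)-e_{m,n}(Y)|=0 .
\]
\item[(b)] Both variances are finite, and $e_{m,n_m}(X)=e_{m,n_m}(Y)$ for all large $m$, where $n_m\geqslant r^m$ for some $r>2$.
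\end{itemize}
\end{theorem}

The proof reduces to the following lemma. If $\kappa$ were known to vanish, a maximum principle would suffice. The difficulty is that $\kappa$, which plays the role of a difference of variances, depends on the unknown function $\Delta$.

\begin{lemma}\label{lem:key}
Let $Q$ be the quantile function of a non-degenerate population with mean one. Let $\Delta$ be symmetric and locally of bounded variation on $(0,1)$, with $\int|\Delta|(1+Q)\dd u<\infty$ and $\int\Delta\dd u=0$. If the locally finite measure $\eta$ in \eqref{eq:eta} is symmetric, then $\Delta=0$.
\end{lemma}

\begin{proof}
The function $H$ is absolutely continuous on $[0,1]$, is antisymmetric, and vanishes at $0$, $1/2$ and $1$. Since ${\rm d}\Delta=-H''$, Equation \eqref{eq:A} gives
\[
0=\tfrac12(\eta-\eta^*)=-AH''+H\rho+\kappa A' .
\]
Thus $K=-H$ satisfies, in the sense of measures,
\begin{align}\label{eq:ode}
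AK''=K\rho-\kappa A'\quad\text{on }(0,1/2),\qquad K(0)=K(1/2)=0 .
\end{align}
On this interval $A>0$ and $A'\geqslant0$. We use right-continuous versions of $K'$ and $A'$. Replacing $\Delta$ by $-\Delta$ if necessary, assume that $\kappa\geqslant0$.

\emph{Step 1: the sign of $K$.} On a connected component of $\{K<0\}\cap(0,1/2)$, Equation \eqref{eq:ode} would make $K$ concave with zero boundary values, which is impossible. So $K\geqslant0$ on $[0,1/2]$. If $\kappa=0$, the same argument applies to $-K$, and the lemma follows. Suppose from now on that $\kappa>0$. By \eqref{eq:fubini} and the antisymmetry of $H$,
\begin{align}\label{eq:kappa}
\kappa=2\int H\dd Q=2\int_{(0,1/2)}K\,[({\rm d}Q)^*-{\rm d}Q]\leqslant4\int_{(0,1/2)}K\dd\rho .
\end{align}

\emph{Step 2: an upper bound for the last integral.} On $(0,1/2)$ define
\[
V=A\,(K'+\kappa)-A'K .
\]
As $A$ and $K$ are locally Lipschitz, the product rule and \eqref{eq:ode} give
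\begin{align}\label{eq:V}
V'=AK''+\kappa A'+K\rho=2K\rho .
\end{align}
We claim that $V\geqslant0$. By \eqref{eq:ode}, $(K'+\kappa\log A)'=K\rho/A\geqslant0$. By concavity, $A(u)/u$ is non-increasing. Hence, for $0<v<u<1/2$,
\[
K'(v)\leqslant K'(u)+\kappa\log\frac{A(u)}{A(v)}\leqslant K'(u)+\kappa\log\frac uv .
\]
Integrating over $v\in(0,u)$ yields $K(u)\leqslant u\,[K'(u)+\kappa]$. Therefore
\[
V(u)\geqslant K(u)\left[\frac{A(u)}{u}-A'(u)\right]\geqslant0,
\]
as claimed. Integrating \eqref{eq:V} and using \eqref{eq:kappa}, we obtain
\[
\kappa\leqslant4\int_{(0,1/2)}K\dd\rho\leqslant2V(\tfrac12-)=2A(\tfrac12)\,[K'(\tfrac12-)+\kappa].
\]
Since $0<2A(1/2)\leqslant1$ by \eqref{eq:A}, this forces $K'(\tfrac12-)\geqslant0$.

\emph{Step 3: the contradiction.} The measure $\pi=\rho/A$ is finite on $(u,1/2)$ for every $u>0$, and $K''\leqslant K\pi$ by \eqref{eq:ode}. Step 2 gives $-K'(v)\leqslant\int_{(v,1/2)}K\dd\pi$. Since $K(1/2)=0$, it follows that
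\[
0\leqslant K(u)\leqslant\int_{(u,1/2)}K\dd\pi,\qquad0<u<1/2 .
\]
Iterating $k$ times produces an integral over $u<v_1<\cdots<v_k<1/2$. The inequalities are strict, so, even if $\pi$ has atoms,
\[
K(u)\leqslant\|K\|_\infty\,\frac{\pi((u,1/2))^k}{k!}\longrightarrow0 .
\]
Thus $K=0$, which contradicts \eqref{eq:kappa} because $\kappa>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Normalize both means to one. Under (a), letting $n\to\infty$ shows that $IG_m(Y)-IG_m(X)=0$ for $m\in M$. Under (b), this difference is $\Ot(r^{-m})$ by Proposition \ref{prop:one}(c). In both cases it is a negligible sequence. By \eqref{eq:index} and Lemma \ref{lem:moments}(a), $\Delta=Q_Y-Q_X$ is symmetric, so the indices of all orders agree.

Proposition \ref{prop:two} now applies. It gives $\beta_m=0$ for $m\in M$ under (a), and $\beta_m=\Ot(r^{-m})$ under (b). By Lemma \ref{lem:moments}(a), $\eta$ is symmetric. If $Q=(Q_X+Q_Y)/2$ is constant, then $Q_X=Q_Y=1$. Otherwise Lemma \ref{lem:key} applies, since $\Delta$ is bounded and of bounded variation, and gives $\Delta=0$.
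\end{proof}

\begin{remark}
For finite variances, part (a) says that the pairs $(IG_m,b_m)$, $m\in M$, determine the Lorenz curve. Agreement up to $O(1/n)$ does not suffice: by Proposition \ref{prop:two}, it holds for every $m$ among the populations constructed in Proposition \ref{prop:blind}.
\end{remark}

The condition on $M$ cannot be weakened either.

\begin{proposition}\label{prop:muntz}
If $\sum_{m\in M}1/m<\infty$, there are bounded populations $X$ and $Y$ with mean one and different distributions such that $e_{m,n}(X)-e_{m,n}(Y)=O(1/n^2)$ for every $m\in M$.
\end{proposition}

\begin{proof}
We use the Clarkson--Erd\H{o}s inequality (\citealp{Clarkson1943}; see also \citealp[Chapter 4]{Borwein1995}). For a set $\Lambda$ of positive integers with $\sum_{k\in\Lambda}1/k<\infty$ and for $\varepsilon>0$, every polynomial $p=\sum a_ku^k$ with exponents in $\{0\}\cup\Lambda$ satisfies
\[
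|a_k|\leqslant C(\Lambda,\varepsilon)(1+\varepsilon)^k\max_{[1/2,1]}|p| .
\]
Applying this to $\int_{1/2}^up\dd v$, with shifted exponents, shows that the maximum may be replaced by the norm $\|p\|$ of $L^1(1/2,1)$, at the cost of changing the constant.

Take $\Lambda=\{1\}\cup M\cup(M+1)$. For $k_0$ large enough, all polynomials with exponents in $\Lambda\cap[k_0,\infty)$ satisfy $\|p^*\|\leqslant\|p\|/2$, and hence $\|p\|\leqslant2\|p-p^*\|$. If a sequence of such differences $p-p^*$ converges in $L^1(1/2,1)$, the coefficient bound shows that the polynomials $p$ converge locally uniformly in the unit disc. The limit is thus analytic on $(1/2,1)$. The exponents below $k_0$ add only a finite-dimensional space of polynomials. So the closed span of $\{u^k-(1-u)^k:k\in\Lambda\}$ is a proper subspace of $L^1(1/2,1)$. By the Hahn--Banach theorem it is annihilated by some $h\ne0$ with $|h|\leqslant1$. Extending $h$ antisymmetrically gives $\int u^kh\dd u=0$ for $k\in\Lambda$.

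Define $\Delta$ by $\Delta'=-h$ and $\int\Delta\dd u=0$. It is symmetric and $|\Delta|\leqslant1/2$. With $Q(u)=u+1/2$, the functions $Q\pm\Delta/2$ are the quantile functions of two different populations with the same indices. Here $\kappa=0$, $D=u(1-u)/2$ and $H''=h$, so $\eta=(H-Dh)\dd u$ is antisymmetric. Two integrations by parts give, for $m\in M$,
\[
\int J_m\dd\eta=2\int u^{m-1}(H-Dh)\dd u=2\int\left[\frac{u^{m+1}-u}{m(m+1)}-\frac{u^m-u^{m+1}}{2}\right]h\dd u=0 .
\]
The result follows from Proposition \ref{prop:two}.
\end{proof}

\section{Characterization of gamma populations}\label{sec:05}

Theorem \ref{thm:ident} does not by itself characterize gamma laws by a small bias, since the indices of the population are not known to be those of a gamma law. We instead apply Lemma \ref{lem:key} to the infinitesimal change in the normalized quantile function caused by tilting.

\begin{theorem}\label{thm:gamma}
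Let $X$ be non-negative and non-degenerate, with finite mean. The following are equivalent.
\begin{itemize}
\item[(i)] $X\sim\text{Gamma}(\alpha,\lambda)$ for some $\alpha,\lambda>0$.
\item[(ii)] $\Bias_{m,n}=0$ for all $n\geqslant m\geqslant2$.
\item[(iii)] $\liminf_{n\to\infty}n^2|\Bias_{m,n}|=0$ for every $m$ in a set $M$ with $\sum_{m\in M}1/m=\infty$.
\end{itemize}
If $\E[X^4]<\infty$ and $n_m\geqslant r^m$ for some $r>2$, they are also equivalent to
\begin{itemize}
\item[(iv)] $\Bias_{m,n_m}=0$ for all large $m$.
\end{itemize}
\end{theorem}

\begin{proof}
That (i) implies (ii) is the result of \cite{Vila2025a}, and (ii) clearly implies (iii) and (iv). For the converses, normalize the mean to one.

\emph{Step 1: two symmetry relations.} Under (iii), Proposition \ref{prop:one} shows successively that $\E[X^2]<\infty$, that $b_m=0$ on $M$, that $\E[X^3]<\infty$, and that $c_m=0$ on $M$. Under (iv), it gives $b_m=\Ot(r^{-m})$. In both cases \eqref{eq:b} and Lemma \ref{lem:moments}(a) imply that
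\begin{align}\label{eq:first}
\sigma^2Q\dd u-D\dd Q\quad\text{is symmetric.}
\end{align}
Hence $b_m=0$ for every $m$. Under (iv), Proposition \ref{prop:one}(c) then gives $c_m=\Ot(r^{-m})$. So $(c_m)$ is negligible in both cases.

The finite measure $D_2\dd Q+\tau Q\dd u$ has total mass zero. Let $\Theta(u)$ be its mass on $(0,u]$. Integration by parts in \eqref{eq:c} gives $c_m=\int J_m'\,(\Theta\dd u-D^2\dd Q)$. By Lemma \ref{lem:moments}(b),
\begin{align}\label{eq:second}
\Theta\dd u-D^2\dd Q\quad\text{is antisymmetric.}
\end{align}

\emph{Step 2: regularity.} With $\nu=D\dd Q$, relations \eqref{eq:first} and \eqref{eq:second} read
\[
\nu-\nu^*=\sigma^2(Q-Q^*)\dd u,\qquad D\nu+D^*\nu^*=(\Theta+\Theta^*)\dd u .
\]
Eliminating $\nu^*$, we get
\[
2AD\dd Q=\big[\Theta+\Theta^*+\sigma^2D^*(Q-Q^*)\big]\dd u .
\]
Since $A$ and $D$ are positive and locally Lipschitz on $(0,1)$, the function $Q$ is locally absolutely continuous and $Q'$ is locally of bounded variation.

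\emph{Step 3: application of Lemma \ref{lem:key}.} Define
\[
\Delta=\sigma^2Q-DQ' .
\]
This function is locally of bounded variation, is symmetric by \eqref{eq:first}, and is integrable with integral zero. Fubini's theorem gives
\[
2\int DQQ'\dd u=\int(Q-1)Q^2\dd u=\tau+2\sigma^2<\infty .
\]
Hence $\int|\Delta|Q\dd u<\infty$, and the quantities in \eqref{eq:eta} are
\[
\kappa=2\sigma^2(1+\sigma^2)-\tau-2\sigma^2=2\sigma^4-\tau,\qquad H=D_2-DD'+\sigma^2D .
\]
For the second identity, note that both sides vanish at $0$ and have derivative $-\Delta$, because $D'=1-Q$ and $D_2'=(D')^2-\sigma^2$. Now differentiate \eqref{eq:second}, writing $D^2Q'=D(\sigma^2Q-\Delta)$. The result is the symmetric measure
\begin{align*}
(\Theta-D^2Q')'&=D_2Q'+\tau Q-DD'Q'-\sigma^2DQ'+D\Delta'\\
&=D\Delta'+HQ'-2\sigma^2DQ'+\tau Q\\
&=D\Delta'+HQ'-\kappa Q+2\sigma^2\Delta=\eta+2\sigma^2\Delta .
\end{align*}
As $\Delta$ is symmetric, so is $\eta$. Lemma \ref{lem:key} gives $\Delta=0$, that is, $DQ'=\sigma^2Q$.

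\emph{Step 4: the distribution.} For $z>0$, integration by parts yields
\[
\E[(1-X)e^{-zX}]=\int D'e^{-zQ}\dd u=z\int DQ'e^{-zQ}\dd u=\sigma^2z\,\E[Xe^{-zX}].
\]
Thus $(1+\sigma^2z)\Lap'(z)=-\Lap(z)$. The solution $\Lap(z)=(1+\sigma^2z)^{-1/\sigma^2}$ is the Laplace transform of a gamma law.
\end{proof}

The theorem gives a characterization in the manner of \cite{Lukacs1955}, with independence replaced by two moment identities for each order.

\begin{corollary}\label{cor:lukacs}
Let $X\geqslant0$ be non-degenerate with $\E[X^3]<\infty$, and let $\sum_{m\in M}1/m=\infty$. Then $X$ is gamma if and only if
\[
\frac{\E[R_m]}{\E[T_m]}=\frac{\E[R_mT_m]}{\E[T_m^2]}=\frac{\E[R_mT_m^2]}{\E[T_m^3]},\qquad m\in M .
\]
\end{corollary}

\begin{proof}
Since $I_m(z)=\E[R_me^{-zT_m}]/\E[T_me^{-zT_m}]$, the identities say that $I_m'(0)=I_m''(0)=0$. By the proof of Proposition \ref{prop:one}, this is equivalent to $n^2\Bias_{m,n}\to0$. Apply Theorem \ref{thm:gamma}.
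\end{proof}

The rate in (iii) is best possible.

\begin{proposition}\label{prop:sharp}
Let $W\sim\exp(1)$. Let $X$ equal $1/3$ or $1+2W/3$ according to an independent fair coin. Then $X$ is not gamma, but $\Bias_{m,n}=O(1/n^2)$ for every $m\geqslant2$.
\end{proposition}

\begin{proof}
The mean is one, $\sigma^2=2/3$, and all moments are finite. For $u<1/2$ we have $Q=1/3$ and $D=2u/3$. For $u>1/2$ we have $Q=1-\frac23\log[2(1-u)]$ and $D=(1-u)(Q-1/3)$. The jump of $Q$ at $1/2$ is $2/3$. With $\delta_{1/2}$ the unit mass at $1/2$, it follows that
\[
\sigma^2Q\dd u-D\dd Q=\tfrac29({\rm d}u-\delta_{1/2}).
\]
This measure is symmetric, so $b_m=0$ for all $m$ by \eqref{eq:b}. Proposition \ref{prop:one}(b) gives the rate.
\end{proof}

\section{Illustrative examples}\label{sec:06}

The values in this section are exact. Consider a population with a rich minority, in which three quarters have income $2/3$ and one quarter has income $2$. Compare it with a population with a poor minority, in which one quarter has income $0$ and three quarters have income $4/3$. Both have mean one and variance $1/3$, and for both
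\[
IG_m=\frac{4}{3m}\left[1-\left(\frac14\right)^m-\left(\frac34\right)^m\right],\qquad m\geqslant2 .
\]
If $p$ is the proportion with the lower income, then \eqref{eq:b} gives $b_m=[IG_m-J_m(p)]/3$. Table \ref{tab:exact} shows that the leading biases at orders $2$ and $4$ have opposite signs in the two populations, although no index separates them.

\begin{table}[!ht]
\centering
\caption{Indices and leading bias coefficients of two populations.}
\label{tab:exact}
\begin{tabular}{lcccc}
\toprule
Population & $IG_2$ & $b_2$ & $IG_4$ & $b_4$\\
\midrule
Rich minority & $1/4$ & $-1/12$ & $29/128$ & $-23/384$\\
Poor minority & $1/4$ & $1/4$ & $29/128$ & $27/128$\\
\bottomrule
\end{tabular}
\end{table}

For the population of Proposition \ref{prop:sharp}, direct integration gives $IG_2=5/12$, $\tau=20/27$, $\int D^2\dd Q=1/6$ and $\int J_2D_2\dd Q=-14/27$. By \eqref{eq:c} and Proposition \ref{prop:one}(c), the estimator of the classical Gini coefficient satisfies
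\[
\E[\widehat{IG}_{2,n}]=\frac{5}{12}-\frac{10}{81\,n^2}+O\!\left(\frac1{n^3}\right).
\]

\section{Concluding remarks}\label{sec:07}

We have shown that the expectations of the $m$th Gini index estimators contain strictly more information than the indices themselves. Among non-negative populations with finite positive mean, their limits determine only the symmetric part of the gap between the diagonal and the Lorenz curve. Their values up to $o(1/n)$ determine the whole curve. A bias of $o(1/n^2)$ at all orders occurs only for gamma and degenerate laws, which gives a converse to the theorem of \cite{Vila2025a} with the optimal rate. These results concern exact expectations, and we have not studied the stability of the recovery under sampling error. We also do not know whether the versions with one sample size per order remain true without the additional moments, or for slower sequences such as $n_m=m$.

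\end{document}
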